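# Sharp dimension-free Wasserstein error bounds for random field models with heterogeneous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a distribution can be learned from $N$ samples in squared Wasserstein-2 distance when only the noise levels $\sigma_1\ge\sigma_2\ge\cdots$ of its coordinates are prescribed. Under coordinatewise moment bounds of any order above four, the worst-case error of the empirical measure and the minimax risk both have order $\sigma_1^2N^{-1/2}+D_N$. Here $D_N$ is Shannon's Gaussian distortion-rate function at rate $\log N$. The constants are independent of $N$, the noise levels and the dimension, which may be infinite. This is the sharp, nonasymptotic form of a theorem of Xia and Shen. We also identify leading constants when the moment bounds admit Gaussian noise. For every infinite noise profile, the minimax risk is asymptotic to $D_N$. In large fixed dimension $d$, the optimal constant for the empirical measure is $(4+o(1))\Delta_d^{2/d}$, where $\Delta_d$ is the maximal sphere-packing density. A dimension-free generalization bound for the local squared Wasserstein loss follows.

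## 1. Introduction

Uncertainty quantification often requires learning the law of an output with many components from limited data. Typically a few components fluctuate strongly and the others only slightly. Xia and Shen [17] studied how this heterogeneity helps stochastic neural networks reconstruct a random field under a local squared Wasserstein-2 ($W_2$) loss. The statistical error of their method is governed by $\mathbb E W_2^2(\mu_N,\mu)$, where $\mu_N$ is the empirical measure of $N$ independent samples from $\mu$.

On $\mathbb R^d$ with $d>4$, the general rate is $N^{-2/d}$ [4, 6]. Suppose the $i$th coordinate has $L^6$ norm $\sigma_i$, with $\sigma_1\ge\dots\ge\sigma_d$. The main theorem of [17] gives, as $N\to\infty$,
$$
\mathbb E W_2^2(\mu_N,\mu)\le C(d)\Big(\sum_i\sigma_i^6\Big)^{1/3}\Big[N^{-1/2}+\Big(\prod_{i=1}^d\frac{\sigma_i}{\sigma_1}\Big)^{2/d}N^{-2/d}\Big].\tag{1.1}
$$
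(The product is printed there with exponent $-2/d$. We quote the stronger form, which their application uses.) The constant $C(d)$ is unspecified, and $N$ must be large in terms of $d$ and $\sigma$. Thus (1.1) does not yield an estimate uniform in the dimension.

The closest dimension-free results are due to Lei [11], who found sharp rates under ellipsoidal moment conditions with polynomially or geometrically decaying axes. Under coordinatewise conditions, his Proposition 4.4 treats these two profiles with a loss in the exponent. Fournier [5] obtained explicit isotropic constants, with a gap of a factor at least 64 between his Euclidean upper and lower bounds for $W_2^2$ as $d\to\infty$. Singh and Póczos [14] bounded minimax risks by covering and packing numbers. The distortion-rate function is known to govern the quantization of Gaussian processes with regularly varying eigenvalues [12]. Recently, He and Yuan [7] transferred quantization bounds to empirical rates for Itô processes.

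This paper makes the following contributions.

1. We replace (1.1) by matching upper and lower bounds, valid for every sample size, dimension and noise profile.
2. We find the exact minimax constant for every infinite noise profile. In high finite dimension, we express the exact constant for the empirical measure through the sphere-packing density.
3. We deduce a generalization bound for the local squared $W_2$ loss that allows unbounded, infinite-dimensional outputs.

Section 2 states the results, Section 3 works out examples, and Section 4 lists what remains open. The proofs are in Appendices A–D.

## 2. Sharp error bounds for multidimensional random field models

We work in $\ell^2$, with norm $|\cdot|$. The quantity $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E|Y-Y'|^2$ over couplings $Y\sim\mu$, $Y'\sim\nu$.

**Definition 2.1.** Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $0<|\sigma|<\infty$, and let $q>2$ and $K\ge1$. The class $\mathcal P$ consists of the laws of random vectors $Y$ with
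$$
\mathbb EY_i^2\le\sigma_i^2,\qquad \mathbb E|Y_i|^q\le(K\sigma_i)^q\qquad\text{for all }i.
$$
Its worst-case empirical error and minimax risk are
$$
\mathcal E_N=\sup_{\mu\in\mathcal P}\mathbb EW_2^2(\mu_N,\mu),\qquad
\mathcal M_N=\inf_{\widehat\nu}\sup_{\mu\in\mathcal P}\mathbb EW_2^2(\widehat\nu,\mu),
$$
where $\widehat\nu$ ranges over estimators based on $N$ samples. For real $m\ge1$, define $\theta_m\in(0,\sigma_1^2]$ and $D_m$ by
$$
\frac12\sum_i\log_+\frac{\sigma_i^2}{\theta_m}=\log m,\qquad D_m=\sum_i\min(\theta_m,\sigma_i^2).\tag{2.1}
$$

Equation (2.1) is the reverse water-filling formula for the Gaussian distortion-rate function [3]. The setting of [17] is $q=6$, $K=1$ and $\sigma_i=0$ for $i>d$.

Throughout, $b$ is the least integer with $b\ge4$ and $b>2q/(q-2)$. Thus $b=4$ whenever $q>4$. We write $\gamma_q$ for the $L^q$ norm of a standard normal variable.

**Theorem 2.2.** There are an absolute constant $c>0$ and a constant $C_q$, depending only on $q$, such that for every $\sigma$ and every $N\ge1$,
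$$
c\big(\sigma_1^2N^{-1/2}+D_N\big)\le\mathcal M_N\le\mathcal E_N\le C_qK^2\big(\sigma_1^2N^{-2/b}+D_N\big).
$$
In particular, the two sides match when $q>4$.

If exactly $d$ noise levels are nonzero and $N\ge\prod_{i\le d}(\sigma_i/\sigma_d)$, then
$$
D_N=d\,(\sigma_1\cdots\sigma_d/N)^{2/d}.\tag{2.2}
$$
Theorem 2.2 therefore contains (1.1). For $d\le4$, one has $D_N\le4\sigma_1^2N^{-1/2}$, which covers the remaining case of [17]. In general, each coordinate with $\sigma_i^2>\theta_N$ contributes $\theta_N$ to the error, and each other coordinate contributes $\sigma_i^2$.

When the effective dimension $D_N/\theta_N$ is large, the leading constant can be identified.

**Theorem 2.3.** For every $\varepsilon>0$ there is $C=C(\varepsilon,q,K)$ such that, for every $\sigma$ and $N$,
$$
\begin{aligned}
\mathcal M_N&\le(1+\varepsilon)D_N+C(\theta_N+\sigma_1^2N^{-2/b}),\\
\mathcal E_N&\le(2+\varepsilon)D_N+C(\theta_N+\sigma_1^2N^{-2/b}).
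\end{aligned}\tag{2.3}
$$
If $K\ge\gamma_q$, then also
$$
\mathcal M_N\ge(1-\varepsilon)D_N-C\theta_N.\tag{2.4}
$$
Consequently, if $K\ge\gamma_q$ and all $\sigma_i$ are positive, then $\mathcal M_N/D_N\to1$ as $N\to\infty$.

No regularity of $\sigma$ is needed. Example 3.3 shows that the factor 2 in (2.3) cannot be lowered uniformly over noise profiles.

In the regime of (1.1), where $d$ is fixed and $N\to\infty$, the empirical measure has a smaller constant. Let $\Delta_d$ be the maximal density of a packing of $\mathbb R^d$ by equal balls, and put $\beta_d=4\Delta_d^{2/d}$.

**Theorem 2.4.** Let $K\ge\gamma_q$ and $\varepsilon>0$. There is $d_0=d_0(\varepsilon,q,K)$ such that, if exactly $d\ge d_0$ noise levels are nonzero, then for all sufficiently large $N$,
$$
1-\varepsilon\le\frac{\mathcal E_N}{\beta_d\,d\,(\sigma_1\cdots\sigma_d/N)^{2/d}}\le1+\varepsilon.
$$

The elementary bound $\Delta_d\ge2^{-d}$ and the bound $\Delta_d\le2^{-(0.599+o(1))d}$ of [8] give $1\le\beta_d<1.75$ for large $d$. By Theorems 2.3 and 2.4, the empirical measure attains the minimax constant, as $N\to\infty$ and then $d\to\infty$, if and only if $\Delta_d^{1/d}\to1/2$.

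We now turn to random fields. Let $\mu_x$ and $\hat\mu_x$ be the output laws of the true field and of a fixed approximating field at an input $x$ in a bounded Euclidean set $\mathcal X$. Let $(x_j,y_j,\hat y_j)_{j\le N}$ be independent triples with $x_j\sim\nu$, $y_j\mid x_j\sim\mu_{x_j}$ and $\hat y_j\mid x_j\sim\hat\mu_{x_j}$. Write $\mu^{\rm e}_{x,\delta}$ and $\hat\mu^{\rm e}_{x,\delta}$ for the empirical laws of the outputs whose inputs lie within distance $\delta$ of $x$. The population loss and the local loss of [17] are
$$
\mathcal L=\int W_2^2(\mu_x,\hat\mu_x)\,\nu(dx),\qquad
\mathcal L^{\rm e}=\frac1N\sum_jW_2^2(\mu^{\rm e}_{x_j,\delta},\hat\mu^{\rm e}_{x_j,\delta}).
$$

**Corollary 2.5.** Suppose that each $\mu_x$ and each $\hat\mu_x$ has a translate in $\mathcal P$, and that both families are $L$-Lipschitz in $x$ for $W_2$. Suppose that $\mathcal X$ can be partitioned into $J\le N$ sets of diameter at most $\delta$. Then
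$$
\mathbb E\big(\sqrt{\mathcal L^{\rm e}}-\sqrt{\mathcal L}\big)^2\le\epsilon_N:=C_q\Big[K^2\big(\sigma_1^2(J/N)^{2/b}+D_{N/J}\big)+L^2\delta^2+\frac{L^2(\operatorname{diam}\mathcal X)^2}{N}\Big].
$$
In particular, $\mathbb E|\mathcal L^{\rm e}-\mathcal L|\le\epsilon_N+2\sqrt{\mathcal L\epsilon_N}$.

## 3. Examples

In the first two examples, $\mathcal E_N\asymp D_N$ for every $q>2$ and $K\ge1$, and $\mathcal M_N\sim D_N$ if $K\ge\gamma_q$.

**Example 3.1 (geometric decay).** Let $\sigma_i=e^{-c_0i}$ and write $\theta_N=e^{-2c_0x}$. Then $\log N=c_0(x^2-x)/2+O(1)$ and $D_N=(x+O(1))\theta_N$. Hence
$$
D_N\sim e^{-c_0}\sqrt{2\log N/c_0}\;\exp\big(-2\sqrt{2c_0\log N}\big).
$$
For geometric decay, [17] obtains the exponential factor with a constant depending on $d$. The best bound uniform in $d$ thus has exactly one additional factor $\sqrt{\log N}$. The bound for $(\mathbb EW_2)^2$ from [11] is $C\exp(-2\sqrt{2c'\log N})$ for each $c'<c_0$.

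**Example 3.2 (polynomial decay).** Let $\sigma_i=i^{-a}$ with $a>1/2$, and write $\theta_N=x^{-2a}$. Stirling's formula gives $\log N\sim ax$, so
$$
D_N\sim\frac{2a}{2a-1}\Big(\frac a{\log N}\Big)^{2a-1}.
$$
The corresponding result in [11] requires $a>1$ and gives only exponents below $2a-1$.

**Example 3.3 (homogeneous noise).** Let $\sigma_i=1$ for $i\le d$ and $\sigma_i=0$ otherwise. Then $D_N\le d$ and $\theta_N\le1$. For independent uniform vectors $Y,Y^1,\dots,Y^N$ in $\{-1,1\}^d$, the sub-Gaussian maximal inequality gives
$$
\mathcal E_N\ge\mathbb E\min_j|Y-Y^j|^2\ge2d-2\sqrt{2d\log N}.
$$
Letting $d\to\infty$ shows that the factor 2 in (2.3) is optimal.

## 4. Summary and conclusion

Reverse water-filling determines the order of the worst-case Wasserstein error under heterogeneous noise. It also gives the exact minimax constant for infinite noise profiles. For the empirical measure in high fixed dimension, the constant is governed by sphere packing.

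Three questions remain. We do not claim that the term $\sigma_1^2N^{-2/b}$ is sharp for $2<q\le4$. For $K<\gamma_q$, our lower bounds hold only up to an absolute factor. Finally, the estimator attaining the minimax constant uses $\sigma$, and an adaptive version would be useful.

## Appendix A. Proof for Theorem 2.2

The upper bound uses nested partitions as in [2, 4, 6, 16] and ellipsoidal shells as in [11]. The loss in the exponent is avoided by adapting the ellipsoid to the sample size through (2.1).

We write $\|\xi\|$ for the total mass of the variation $|\xi|$ of a signed measure. We use the joint convexity of $W_2^2$, measurable selection of optimal couplings, and the inequality $W_2^2(\alpha,\alpha')\le2\int|y|^2\,d|\alpha-\alpha'|$; see [15].

Keeping the first $k$ terms in (2.1) gives the first inequality below. For $m'\ge m$, the first term alone gives $\theta_{m'}\ge(m/m')^2\theta_m$, and hence the second:
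$$
\theta_m\ge\sigma_k^2m^{-2/k},\qquad D_{m'}\ge(m/m')^2D_m.\tag{A.1}
$$
Minimizing over $r\ge0$ gives
$$
\sigma_i^2e^{-2r}+2\theta r\ge\min(\theta,\sigma_i^2)+\theta\log_+(\sigma_i^2/\theta).\tag{A.2}
$$
For $\theta=\theta_m$, the right sides sum to $D_m+2\theta_m\log m$.

For a countable partition $\mathcal C$ and a law $\nu$ vanishing on its $\mu$-null cells, put $\nu^{\mathcal C}=\sum_{F\in\mathcal C}\nu(F)\mu(\cdot\mid F)$. Since $|\nu-\nu^{\mathcal C}|(F)\le2|\nu-\mu|(F)$, transport within cells gives
$$
W_2^2(\nu,\nu^{\mathcal C})\le\sum_{F\in\mathcal C}(\operatorname{diam}F)^2|\nu-\mu|(F).\tag{A.3}
$$

We first need an auxiliary estimate for the leading $b$ coordinates.

**Lemma A.1.** Every law $\mu$ on $[0,1]^b$ satisfies $\mathbb EW_2^2(\mu_n,\mu)\le C_bn^{-2/b}$.

*Proof.* For $b\ge5$, this is [6, Theorem 1]. For $b=4$ that theorem has an extra logarithm, so we give a proof. It compares $W_2$ with a weighted negative Sobolev norm, in the spirit of [13].

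Choose $h=2^{-\ell_*}\asymp n^{-1/4}$ with an integer $\ell_*\ge0$, and put $r_\ell=2^\ell h$ for $0\le\ell\le\ell_*$. For $x\in Q=[0,1]^4$, the cubes $Q_{x,t}=(1-t)x+tQ$ increase with $t\in(0,1]$. Define
$$
\phi_\ell(x,z)=r_\ell^{-4}\mathbf 1_{Q_{x,r_\ell}}(z),\qquad V_x(z)=\int_h^1t^{-5}(z-x)\mathbf 1_{Q_{x,t}}(z)\,dt.
$$
Differentiating the average of a smooth function $f$ over $Q_{x,t}$ gives
$$
\int_Qf-\int_Qf\phi_0(x,\cdot)=\int_Q\nabla f\cdot V_x.\tag{A.4}
$$
On $Q_{x,t}$ we have $|z-x|\le2t$. If $\ell$ is the least index with $z\in Q_{x,r_\ell}$, it follows that $|V_x(z)|\le6r_\ell^{-3}$. Thus $|V_x|^2\le36\sum_\ell r_\ell^{-2}\phi_\ell(x,\cdot)$.

Put $\rho_\ell=\int\phi_\ell(x,\cdot)\mu(dx)$ and $\rho_*=\max_\ell\rho_\ell$. On $Q$ we have $\rho_*\ge\rho_{\ell_*}=1$. The weak $(1,1)$ inequality for the Hardy–Littlewood maximal function of $\mu$ gives $\operatorname{vol}\{\rho_*>t\}\le C/t$. Hence $\int_Q\rho_*^{1/2}\le C$. Set
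$$
u_\ell=\max_{j\le\ell}\rho_j-\max_{j<\ell}\rho_j,\qquad w=\tfrac34\rho_*^{-1/2}\sum_\ell4^{-\ell}u_\ell,
$$
with the empty maximum equal to zero. Then $0\le u_\ell\le\rho_\ell\le\sum_{j\le\ell}u_j$ and $\sum_\ell u_\ell=\rho_*$. Consequently,
$$
\int|V_x|^2\mu(dx)\le48h^{-2}\sum_\ell4^{-\ell}u_\ell=64h^{-2}\rho_*^{1/2}w.\tag{A.5}
$$

Move mass from each $x$ according to the density
$$
z\mapsto\tfrac34\rho_*(z)^{-1/2}\sum_\ell4^{-\ell}\frac{u_\ell(z)}{\rho_\ell(z)}\phi_\ell(x,z),
$$
where $0/0=0$. This density has integral at most one, and we leave the remaining mass at $x$. The procedure transports $\mu$ to a law $\lambda\ge w\,dz$ with $W_2^2(\mu,\lambda)\le3h^2\int_Q\rho_*^{1/2}\le Ch^2$.

Let $\alpha_0$ and $\alpha_1$ be the images of $\mu$ and $\mu_n$ under the kernel $\phi_0$, which moves points by at most $2h$. Put $V=\int V_x\,(\mu-\mu_n)(dx)$. By (A.4), the path $\nu_s=\frac12(\lambda+(1-s)\alpha_0+s\alpha_1)$ solves the continuity equation with flux $V/2$. Its kinetic energy bounds $W_2^2(\nu_0,\nu_1)$ [1, Theorem 8.3.1]. Since $\nu_s\ge\frac12w\,dz$, (A.5) gives
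$$
\mathbb EW_2^2(\nu_0,\nu_1)\le\tfrac12\int_Q\frac{\mathbb E|V|^2}{w}\le\frac C{nh^2}.
$$
By convexity, $W_2(\alpha_i,\nu_i)\le2^{-1/2}W_2(\alpha_i,\lambda)$ for $i=0,1$. The triangle inequality now yields
$$
(1-2^{-1/2})W_2(\alpha_0,\alpha_1)\le\sqrt2\,W_2(\alpha_0,\lambda)+W_2(\nu_0,\nu_1).
$$
Thus $\mathbb EW_2^2(\mu_n,\mu)\le C(h^2+n^{-1}h^{-2})\le Cn^{-1/2}$. ∎

**Lemma A.2.** Let $a_1\ge a_2\ge\dots\ge1$, with $a_i=1$ for large $i$ and $\prod_ia_i\le m$. Let $A\ge1$. The ellipsoid $E=\{y:\sum_iy_i^2/a_i^2\le1\}$ has a finite partition $\mathcal C$ into sets of diameter at most $C_bA$ such that every law $\mu$ on $E$ satisfies, for all $n$,
$$
\mathbb EW_2^2(\mu_n^{\mathcal C},\mu)\le C_b\big(a_1^2+(m/A)^{2/b}\big)n^{-2/b}.
$$

*Proof.* For $s\ge1$, let $E'$ be the section of $E$ spanned by the coordinates with $a_i>2s$. Every point of $E$ is within $2s$ of $E'$, so a maximal $4s$-separated subset of $E'$ is a $6s$-net of $E$. Within the span of $E'$, the open balls of radius $2s$ around the net points are disjoint and lie in $2E'$. The net therefore has at most $\prod_i\max(1,a_i/s)$ points. If $s\le a_{b+1}$, this is at most $ms^{-b-1}$.

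Put $s_\ell=2^\ell A$, and let $\ell_*\ge0$ be least with $s_{\ell_*}\ge a_{b+1}$. For $\ell<\ell_*$, let $p_\ell$ be a nearest-point map onto the net at scale $s_\ell$. Let $p_{\ell_*}$ round the first $b$ coordinates toward zero to multiples of $s_{\ell_*}$ and set all others to zero. The maps $\pi_\ell=p_\ell\circ\dots\circ p_0$ satisfy $|y-\pi_\ell y|\le C_bs_\ell$ on $E$. Their level sets form nested partitions $\mathcal C_\ell$. We take $\mathcal C=\mathcal C_0$.

For $\ell<\ell_*$, Cauchy–Schwarz gives
$$
\mathbb E\|\mu_n^{\mathcal C_\ell}-\mu\|\le\min\big(2,\sqrt{\#\mathcal C_\ell/n}\big)\le2(ms_\ell^{-b-1}/n)^{2/b}.
$$
By (A.3),
$$
\mathbb EW_2^2(\mu_n^{\mathcal C_\ell},\mu_n^{\mathcal C_{\ell+1}})\le C_b\big(m/(ns_\ell)\big)^{2/b}.\tag{A.6}
$$

At the last level, optimally couple the images of $\mu_n$ and $\mu$ under $\pi_{\ell_*}$. They lie in $[-a_1,a_1]^b$, so Lemma A.1 bounds the expected cost by $C_ba_1^2n^{-2/b}$. Lift this coupling to $\mu_n^{\mathcal C_{\ell_*}}$ and $\mu$. Diagonal mass stays in place, and mass assigned to $z\ne z'$ moves between the conditional laws on the two cells. Since $|z-z'|\ge s_{\ell_*}$, it travels at most $C_b|z-z'|$. Hence $\mathbb EW_2^2(\mu_n^{\mathcal C_{\ell_*}},\mu)\le C_ba_1^2n^{-2/b}$.

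The square roots of the bounds (A.6) form a geometric series. Minkowski's inequality finishes the proof. ∎

The next estimate is the basis of all our upper bounds.

**Proposition A.3.** Let $\mu\in\mathcal P$ and $m,A\ge1$. Let $P$ be a Markov kernel with $\mu P=\mu$, and put $v=\mathbb E\|\mu_nP-\mu\|$. Then
$$
\mathbb EW_2^2(\mu_nP,\mu)\le C_qK^2\Big\{\big[\sigma_1^2+D_mm^{2/(b+1)}+D_m(m/A)^{2/b}\big]n^{-2/b}+D_mA^2v^{2/b}\Big\}.
$$

*Proof.* Put $\bar a_i=\max(1,\sigma_i/\sqrt{\theta_m})$. Then $\prod_i\bar a_i=m$ and $\sum_i\sigma_i^2/\bar a_i^2=D_m$. Define
$$
a_i^2=\min\big(\bar a_i^2,\ \bar a_{b+1}^2+\sigma_1^2/D_m\big).
$$
These axes satisfy the hypotheses of Lemma A.2, and $a_1^2\le m^{2/(b+1)}+\sigma_1^2/D_m$. At most $b$ axes were shortened, and each shortened axis has $\sigma_i^2/a_i^2\le D_m$. Hence $\sum_i\sigma_i^2/a_i^2\le(b+1)D_m$. By Minkowski's inequality in $L^{q/2}$, the function $U(y)=(\sum_iy_i^2/a_i^2)^{1/2}$ satisfies
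$$
\|U\|_{L^q(\mu)}\le u:=K\sqrt{(b+1)D_m}.
$$

Let $B_0=\{U\le u\}$ and $B_j=\{2^{j-1}u<U\le2^ju\}$ for $j\ge1$. Their masses satisfy $p_j\le2^{-q(j-1)}$. Since $q(1-2/b)>2$,
$$
\sum_j4^jp_j^{1-2/b}\le C_q.\tag{A.7}
$$
Partition each $B_j$ by the partition of Lemma A.2 dilated by $2^ju$. Call the resulting partition of $\ell^2$ again $\mathcal C$.

Let $n_j=n\mu_n(B_j)$, $\check\mu=\sum_j(n_j/n)\mu(\cdot\mid B_j)$ and $\Gamma=u^2(a_1^2+(m/A)^{2/b})$. Given the counts, the samples in $B_j$ are independent with law $\mu(\cdot\mid B_j)$. Convexity, Lemma A.2, Jensen's inequality and (A.7) give
$$
\mathbb EW_2^2(\mu_n^{\mathcal C},\check\mu)\le C_q\Gamma\sum_j4^j\frac{\mathbb En_j^{1-2/b}}n\le C_q\Gamma n^{-2/b}.
$$
The same bound holds for $\mathbb EW_2^2(\check\mu,\mu)$, because $|y|\le2^jua_1$ on $B_j$ and
$$
\mathbb E|n_j/n-p_j|\le\min\big(2p_j,\sqrt{p_j/n}\big)\le2p_j^{1-2/b}n^{-2/b}.
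$$
Thus $\mathbb EW_2^2(\mu_n^{\mathcal C},\mu)\le C_q\Gamma n^{-2/b}$.

Pass the samples independently through $P$. This produces another sample from $\mu$, whose empirical measure has conditional mean $\bar\mu=\mu_nP$. By convexity, $\mathbb EW_2^2(\bar\mu^{\mathcal C},\mu)\le C_q\Gamma n^{-2/b}$.

Finally, $\mathbb E|\bar\mu-\mu|(B_j)\le\min(2p_j,v)\le2p_j^{1-2/b}v^{2/b}$. By (A.3) and (A.7), $\mathbb EW_2^2(\bar\mu,\bar\mu^{\mathcal C})\le C_qu^2A^2v^{2/b}$. The triangle inequality completes the proof. ∎

Taking $m=n=N$, $A=1$ and the identity kernel, and using $v\le2$, proves the upper bound in Theorem 2.2. For the lower bound we use distributions with random support. Below, $I$ denotes mutual information.

**Lemma A.4.** Let $\lambda$ be a product law on $\ell^2$ with finite second moment. Let $Z^1,\dots,Z^M$ be independent samples from $\lambda$, where $M>N$, and put $\mu^Z=M^{-1}\sum_j\delta_{Z^j}$. Every estimator based on $N$ samples from $\mu^Z$ satisfies
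$$
\mathbb EW_2^2(\widehat\nu,\mu^Z)\ge(1-N/M)\inf\Big\{\mathbb E|X-X'|^2:\ X\sim\lambda,\ \sum_iI(X_i;X_i')\le\log M\Big\}.
$$

*Proof.* Generate the observations by drawing $N$ uniform indices. Condition on these indices, enlarge them to a set $\mathcal I$ of size $N$, and condition also on $(Z^j)_{j\in\mathcal I}$. Now $\widehat\nu$ is fixed, and the other $Z^j$ remain independent with law $\lambda$.

Given $Z$, realize an optimal coupling as $(Z^{j_*},X')$, with $j_*$ uniform and $X'\sim\widehat\nu$. Each of $j_*$ and $X'$, taken separately, is independent of $Z$. The event $j_*\notin\mathcal I$ has probability $1-N/M$. Conditional on this event, the law $\pi$ of $(Z^{j_*},X')$ has first marginal $\lambda$, and
$$
\pi(\cdot)\le\frac M{M-N}\sum_{j\notin\mathcal I}\mathbb P\big((Z^j,X')\in\cdot\big)=M(\lambda\otimes\widehat\nu)(\cdot).
$$
Under $\pi$, therefore, $I(X;X')\le\mathrm{KL}(\pi\,\|\,\lambda\otimes\widehat\nu)\le\log M$. Since the coordinates of $X$ are independent, $\sum_iI(X_i;X_i')\le I(X;X')$. ∎

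For a pair as in the lemma, write $e_i=\mathbb E(X_i-X_i')^2$ and $I_i=I(X_i;X_i')$. If $X_i$ has differential entropy $h_i$, Shannon's lower bound [3] states that
$$
e_i\ge(2\pi e)^{-1}\exp(2h_i-2I_i).\tag{A.8}
$$
Take $M=2N$ and $X_i$ uniform on $[-\sigma_i,\sigma_i]$. Then $\mu^Z\in\mathcal P$ always, and $e_i\ge\frac2{\pi e}\sigma_i^2e^{-2I_i}$. By (A.2) and (A.1), $\sum_i\sigma_i^2e^{-2I_i}\ge D_{2N}\ge D_N/4$. Hence $\mathcal M_N\ge D_N/(4\pi e)$.

Next consider the two laws on $\{\pm(\sigma_1,0,\dots)\}$ giving the positive point mass $\frac12\pm\frac1{8\sqrt N}$. Their squared $W_2$ distance is $\sigma_1^2N^{-1/2}$. Their $N$-fold products have relative entropy at most $1/6$. Pinsker's inequality and Le Cam's two-point argument give $\mathcal M_N\ge\sigma_1^2N^{-1/2}/16$. This proves Theorem 2.2. ∎

## Appendix B. Proof for Theorem 2.3

Fix $\eta\in(0,1/2)$. We use Markov kernels
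$$
P(y,dy')=f(y,y')\mu(dy')+a(y)\delta_y(dy'),\qquad f\text{ symmetric}.\tag{B.1}
$$
They preserve $\mu$. A variance bound for the first part gives
$$
\mathbb E\|\mu_NP-\mu\|\le\Big(\frac1N\iint f^2\,d\mu\,d\mu\Big)^{1/2}+2\int a\,d\mu.
$$
Apply Proposition A.3 with $m=n=N$, choosing first $A$ large and then $v$ small. We obtain $\tau\in(0,1)$ and $N_0$, depending only on $\eta,q,K$, with the following property. If $N\ge N_0$, $\iint f^2\,d\mu\,d\mu\le\tau^2N$ and $\int a\,d\mu\le2\tau$, then
$$
\mathbb EW_2^2(\mu_NP,\mu)\le\eta^2D_N+C_qK^2\sigma_1^2N^{-2/b}.\tag{B.2}
$$
By Jensen's inequality, this also holds for a random kernel independent of the sample, with the last condition replaced by $\mathbb E\int a\,d\mu\le2\tau$. Put $J=\lceil1/(\eta\tau)\rceil$.

**Step 1: reductions for the upper bounds.** If $|\sigma|^2\le(1+\eta)D_N$, then (2.3) follows for $\eta\le\varepsilon/2$. Indeed, the estimator $\delta_0$ has risk at most $|\sigma|^2$, and the independent coupling gives $\mathcal E_N\le2|\sigma|^2$. If $D_N/\theta_N$ is bounded by a constant depending on $\eta,q,K$, then (2.3) follows from Theorem 2.2.

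We may therefore assume that $D_N/\theta_N$ is as large as needed, and choose $\theta'\in(\theta_N,\sigma_1^2)$ with $\sum_i\min(\theta',\sigma_i^2)=(1+\eta)D_N$. Necessarily $\theta'\ge(1+\eta)\theta_N$. Define
$$
k=\#\{i:\sigma_i^2>\theta'\}\ge1,\qquad w_i=\min(1,\theta'/\sigma_i^2),\qquad R=\tfrac12\sum_i\log(1/w_i),
$$
with $w_i=1$ if $\sigma_i=0$. The unused rate is
$$
S:=\log N-R=\frac12\sum_{\sigma_i>0}\log\frac{\min(\theta',\sigma_i^2)}{\min(\theta_N,\sigma_i^2)}.
$$
The first $k$ terms give $S\ge k\eta/4$ and $\theta'\le e^{2S}\theta_N$. The inequality $\log(x/y)\ge(x-y)/x$ gives $2S\ge\eta D_N/\theta'$. Hence $2Se^{2S}\ge\eta D_N/\theta_N$. We may thus assume that $S$, and with it $N\ge e^S$, exceeds any prescribed constant depending on $\eta,q,K$.

**Step 2: one random codebook for the whole class.** The use of Gaussian codewords for non-Gaussian data is classical [10]. Here a single scale parameter suffices for arbitrary noise profiles and dependent coordinates. Put
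$$
s=\sum_{i\le k}(1-w_i),\qquad t(y)=\frac1s\sum_{i\le k}(1-w_i)\frac{y_i^2}{\sigma_i^2}.
$$
Let $g(y)$ be the least positive multiple of $\eta$ that is at least $t(y)$. Every $\mu\in\mathcal P$ has $\int t\,d\mu\le1$, so $\int g\,d\mu\le1+\eta$ and $\mu(g>J\eta)\le\tau$. For a number $g>0$, let $\Lambda_g=\bigotimes_i\mathcal N(0,g(1-w_i)\sigma_i^2)$.

Fix $y$ and write $g=g(y)$. With independent standard normal variables $\xi_i$, define
$$
Z_i=(1-w_i)y_i+\sigma_i\sqrt{g\,w_i(1-w_i)}\,\xi_i.
$$
Then
$$
\psi(y):=(1+\eta)\mathbb E|Z-y|^2=(1+\eta)\sum_i\big[w_i^2y_i^2+g(y)w_i(1-w_i)\sigma_i^2\big].
$$
Since $\sum_iw_i\sigma_i^2=(1+\eta)D_N$, we have
$$
\int\psi\,d\mu\le(1+\eta)^3D_N.\tag{B.3}
$$
Markov's inequality gives $\mathbb P(|Z-y|^2\le\psi(y))\ge\eta/2$.

Let $\zeta_i=\sqrt{(1-w_i)/g}\;y_i/\sigma_i$ for $i\le k$, so that $|\zeta|^2\le s\le k$. The log-density of the law of $Z$ with respect to $\Lambda_g$, evaluated at $Z$, equals
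$$
R+\frac12\sum_{i\le k}\big[(\zeta_i+\sqrt{w_i}\,\xi_i)^2-\xi_i^2\big].
$$
Its mean is $R+(|\zeta|^2-s)/2\le R$. Its variance is $\sum_{i\le k}[w_i\zeta_i^2+\frac12(1-w_i)^2]\le3k/2\le6S/\eta$. By Chebyshev's inequality, it exceeds $R+S/2$ with probability at most $24/(\eta S)\le\eta/4$. A change of measure gives
$$
\Lambda_{g(y)}\{z:|z-y|^2\le\psi(y)\}\ge\frac\eta4e^{-R-S/2}=\frac{\eta e^{S/2}}{4N}.
$$

For each $g\in\{\eta,2\eta,\dots,J\eta\}$, draw $\lceil Ne^{-S/4}\rceil$ independent codewords from $\Lambda_g$, independently of the data. For large $S$, the total number is at most $2JNe^{-S/4}\le\tau^2N$.

Call $y$ *covered* if some codeword lies within $\sqrt{\psi(y)}$ of it. If $g(y)\le J\eta$, this fails with probability at most $\exp(-\eta e^{S/4}/4)\le\tau$. For every $\mu\in\mathcal P$, the uncovered set therefore has expected mass at most $2\tau$.

**Step 3: the upper bounds.** Let $T(y)$ be the nearest codeword if $y$ is covered, and let $T(y)=y$ otherwise. Partition the covered set into cells $F$ according to the value of $T$. In (B.1), take
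$$
f=\sum_{\mu(F)>0}\frac{\mathbf 1_{F\times F}}{\mu(F)},
$$
and let $a$ be the indicator of the points outside these cells. Then $\iint f^2\,d\mu\,d\mu\le\tau^2N$ and $\mathbb E\int a\,d\mu\le2\tau$, so (B.2) applies.

Let $Y\sim\mu$ and $Y'\sim P(Y,\cdot)$. Then $Y'\sim\mu$ and $T(Y')=T(Y)$. Given a cell, $Y$ and $Y'$ are independent and identically distributed. Hence
$$
\begin{aligned}
\mathbb EW_2^2(T_\#\mu_N,\mu_NP)&\le\mathbb E|T(Y')-Y'|^2\le\int\psi\,d\mu,\\
\mathbb EW_2^2(\mu_N,\mu_NP)&\le\mathbb E|Y-Y'|^2\le2\int\psi\,d\mu.
\end{aligned}
$$
Combine these with (B.2), (B.3) and
$$
(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2.\tag{B.4}
$$
For small $\eta$, this proves both bounds in (2.3). The estimator $T_\#\mu_N$ does not use $\mu$. Averaging it over the codebook removes the randomization and, by convexity, does not increase its risk.

**Step 4: the lower bound.** Assume $K\ge\gamma_q$. Write $\theta=\theta_N$ and $G=\{i:\sigma_i^2>e^\eta\theta\}$. By (2.1), $\#G\le2\eta^{-1}\log N$. Apply Lemma A.4 with $M=\kappa N$, where $\kappa\ge2$ is an integer. Take $X_i\sim\mathcal N(0,e^{-\eta}\sigma_i^2)$ for $i\in G$, and $X_i$ uniform on $\{\pm\sigma_i\}$ otherwise. We claim that
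$$
e_i+2\theta I_i\ge(1-\eta)\min(\theta,\sigma_i^2)+\theta\log_+(\sigma_i^2/\theta).\tag{B.5}
$$

For $i\in G$, use (A.8) and then (A.2) with $r=I_i+\eta/2$. For $i\notin G$ with $\sigma_i>0$, put $c_i=\mathbb E\big[(\mathbb E[X_i/\sigma_i\mid X_i'])^2\big]\in[0,1]$. Then $e_i\ge\sigma_i^2(1-c_i)$, and Pinsker's inequality gives $2I_i\ge c_i$. Thus $e_i+2\theta I_i\ge\min(\theta,\sigma_i^2)$. This implies (B.5), because $\theta\log_+(\sigma_i^2/\theta)\le\eta\min(\theta,\sigma_i^2)$ outside $G$.

Summing (B.5) gives, for every estimator,
$$
\mathbb EW_2^2(\widehat\nu,\mu^Z)\ge(1-1/\kappa)\big[(1-\eta)D_N-2\theta\log\kappa\big].\tag{B.6}
$$

It remains to discard the event $\Omega=\{\mu^Z\notin\mathcal P\}$. The moment constraints hold automatically outside $G$. On $G$, the population moments satisfy them with a relative margin depending only on $\eta$ and $q$. The twelfth moment of a centered average of $M$ independent copies of $\xi_1^2$ or $|\xi_1|^q$ is at most $C_qM^{-6}$. Markov's inequality and a union bound give $\mathbb P(\Omega)\le C_{q,\eta}M^{-6}\log N$.

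We may assume $W_2(\widehat\nu,\delta_0)\le2|\sigma|$, since otherwise $\delta_0$ is closer than $\widehat\nu$ to every member of $\mathcal P$. Then $\mathbb EW_2^4(\widehat\nu,\mu^Z)\le C|\sigma|^4$. Also $|\sigma|^2=D_1\le N^2D_N$ by (A.1). By Cauchy–Schwarz, $\Omega$ contributes at most $C_{q,\eta}\kappa^{-3}D_N$ to the left side of (B.6). Its complement contributes at most the maximal risk of $\widehat\nu$ over $\mathcal P$. Choosing $\eta$ small and then $\kappa$ large proves (2.4).

Finally, suppose all $\sigma_i$ are positive. Then $D_N/\theta_N\ge\#\{i:\sigma_i^2\ge\theta_N\}\to\infty$, and (A.1) with $k=b+1$ gives $N^{-2/b}=o(\theta_N)$. Hence $\mathcal M_N/D_N\to1$. ∎

## Appendix C. Proof for Theorem 2.4

Keep $\eta,\tau,J$ from Appendix B, and assume $d>b$. On $\mathbb R^d$, put $Q(y)=d^{-1}\sum_{i\le d}y_i^2/\sigma_i^2$. Let $H(\rho)$ be the largest size of a subset of $\{Q\le1\}$ with pairwise distances at least $\rho$.

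We use two classical facts about packings; see [9]. Periodic packings have densities arbitrarily close to $\Delta_d$. Moreover, as $\rho\to0$,
$$
H(\rho)\sim\Delta_d\frac{\operatorname{vol}\{Q\le1\}}{\operatorname{vol}B(0,\rho/2)}=\Delta_d(4d/\rho^2)^{d/2}\prod_{i\le d}\sigma_i.
$$
By (2.2), for fixed $s>0$ and $N\to\infty$,
$$
H\big(\sqrt{s\beta_dD_N}\big)\sim s^{-d/2}N.\tag{C.1}
$$

**Upper bound.** Put $\rho^2=(1+\eta)\beta_dD_N$. For large $d$, depending only on $\eta,q,K$, and then large $N$, (C.1) gives $H_*:=JH(\rho)\le\tau^3N$.

Fix $\mu\in\mathcal P$. Let $g(y)$ be the least positive multiple of $\eta$ that is at least $Q(y)$, and let $B=\{g\le J\eta\}$. Then $\int g\,d\mu\le1+\eta$ and $\mu(B^c)\le\tau$. Consider the symmetric relation
$$
\mathcal R=\{(y,y')\in B^2:\ g(y)=g(y'),\ |y-y'|^2<g(y)\rho^2\}.
$$
Rescaling each level set of $g$ shows that at most $H_*$ points of $B$ can be pairwise unrelated. By Turán's theorem, any $n$ points of $B$ contain at least $n(n/H_*-1)/2$ related pairs. Sampling these points independently and letting $n\to\infty$ gives
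$$
(\alpha\otimes\alpha)(\mathcal R)\ge\alpha(B)^2/H_*\tag{C.2}
$$
for every finite measure $\alpha$.

We now match $\mu$ with itself greedily along $\mathcal R$. The unmatched fraction $a_t$ solves
$$
\partial_ta_t(y)=-a_t(y)\int\mathbf 1_{\mathcal R}(y,y')a_t(y')\,\mu(dy'),\qquad a_0=1.
$$
This is a locally Lipschitz equation in the space of bounded Borel functions. Its solution stays in $(0,1]$ and therefore exists for all $t\ge0$. By (C.2), $m(t)=\int_Ba_t\,d\mu$ satisfies $m'\le-m^2/H_*$. Hence $m(t)\le H_*/t$.

With $t_0=\tau^2N$, set
$$
f(y,y')=\mathbf 1_{\mathcal R}(y,y')\int_0^{t_0}a_t(y)a_t(y')\,dt,\qquad a=a_{t_0}.
$$
Then $\int f(y,y')\mu(dy')=1-a(y)$, so (B.1) defines a Markov kernel $P$. Since $f\le t_0$, we have $\iint f^2\,d\mu\,d\mu\le\tau^2N$. Also $\int a\,d\mu\le H_*/t_0+\mu(B^c)\le2\tau$. Thus (B.2) applies.

The kernel moves $y$ by at most $\sqrt{g(y)}\,\rho$, so $\mathbb EW_2^2(\mu_N,\mu_NP)\le(1+\eta)\rho^2$. Since $d>b$, we have $N^{-2/b}=o(D_N)$. By (B.4),
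$$
\limsup_{N\to\infty}\mathcal E_N/D_N\le(1+\eta)^3\beta_d+\eta+\eta^2.
$$

**Lower bound.** Now put $\rho^2=(1-\eta)\beta_dD_N$. Fix a periodic packing of density at least $\Delta_d/2$, and scale its balls to diameter $\rho$. Let $\mu$ be uniform on the $M$ centers lying in $\{Q\le1\}$. The computation giving (C.1) shows that $\liminf_NM/N\ge\frac12(1-\eta)^{-d/2}$.

As $N\to\infty$, these laws converge weakly to the uniform law on the ellipsoid. The limit has coordinates $\sigma_i\sqrt d\,r\Theta_i$, where $0\le r<1$ and $\Theta$ is uniform on the unit sphere. For a standard Gaussian vector $\xi$ in $\mathbb R^d$,
$$
\gamma_q^q=\mathbb E|\xi|^q\,\mathbb E|\Theta_1|^q\ge d^{q/2}\mathbb E|\Theta_1|^q.
$$
Since also $d\,\mathbb E\Theta_1^2=1$, the limit satisfies the $2d$ moment constraints strictly. The supports are uniformly bounded, so $\mu\in\mathcal P$ for large $N$.

At least $M-N$ centers are absent from any sample, and their mass must travel at least $\rho$. Thus $W_2^2(\mu_N,\mu)\ge(1-N/M)\rho^2$, and
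$$
\liminf_{N\to\infty}\mathcal E_N/D_N\ge(1-\eta)\big(1-2(1-\eta)^{d/2}\big)\beta_d.
$$
Because $\beta_d\ge1$, choosing $\eta$ small and then $d$ large proves the theorem. ∎

## Appendix D. Proof for Corollary 2.5

Put $m=N/J$ and $\Psi=\sigma_1^2m^{-2/b}+D_m$. Proposition A.3, with $A=1$ and the identity kernel, gives
$$
\mathbb EW_2^2(\mu_n,\mu)\le C_qK^2\Psi\,(1+m/n)
$$
for every $n$ and every translate $\mu$ of a law in $\mathcal P$.

Condition on the inputs, and let $N_j$ count those within distance $\delta$ of $x_j$. Couple the corresponding outputs, independently and optimally, to samples from $\mu_{x_j}$. Each coupling costs at most $L^2\delta^2$, so
$$
\mathbb E\big[W_2^2(\mu^{\rm e}_{x_j,\delta},\mu_{x_j})\mid x_1,\dots,x_N\big]\le2L^2\delta^2+C_qK^2\Psi\,(1+m/N_j).
$$
The same bound holds for the approximating field. Each $N_j$ is at least the number of inputs in the partition cell containing $x_j$. Hence $\sum_j1/N_j\le J$.

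Let $w(x)=W_2(\mu_x,\hat\mu_x)$ and $\mathcal L'=N^{-1}\sum_jw(x_j)^2$. The triangle inequalities for $W_2$ and for the Euclidean norm give
$$
\mathbb E\big(\sqrt{\mathcal L^{\rm e}}-\sqrt{\mathcal L'}\big)^2\le C_q(K^2\Psi+L^2\delta^2).
$$

The function $w$ is $2L$-Lipschitz. For independent $x,x'\sim\nu$,
$$
\operatorname{Var}_\nu(w^2)=\tfrac12\mathbb E\big[(w(x)-w(x'))^2(w(x)+w(x'))^2\big]\le8L^2(\operatorname{diam}\mathcal X)^2\mathcal L.
$$
If $\mathcal L>0$, it follows that
$$
\mathbb E\big(\sqrt{\mathcal L'}-\sqrt{\mathcal L}\big)^2\le\frac{\mathbb E(\mathcal L'-\mathcal L)^2}{\mathcal L}\le\frac{8L^2(\operatorname{diam}\mathcal X)^2}N.
$$
If $\mathcal L=0$, then $\mathcal L'=0$ almost surely. This proves the first assertion. The second follows from $|x^2-y^2|\le(x-y)^2+2y|x-y|$ for $x,y\ge0$ and Cauchy–Schwarz. ∎

## References

1. L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
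2. E. Boissard and T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance, *Ann. Inst. H. Poincaré Probab. Statist.* 50 (2014).
3. T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
4. S. Dereich, M. Scheutzow and R. Schottstedt, Constructive quantization: approximation by empirical measures, *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).
5. N. Fournier, Convergence of the empirical measure in expected Wasserstein distance: non asymptotic explicit bounds in $\mathbb R^d$, arXiv:2209.00923.
6. N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, *Probab. Theory Related Fields* 162 (2015).
7. X. He and F. Yuan, Sharp functional quantization and empirical Wasserstein rates for Itô processes, arXiv:2608.07879.
8. G. Kabatiansky and V. Levenshtein, Bounds for packings on a sphere and in space, *Problems Inform. Transmission* 14 (1978).
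9. A. Kolmogorov and V. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959); C. A. Rogers, *Packing and Covering*, Cambridge University Press, 1964, Chapter 1.
10. A. Lapidoth, On the role of mismatch in rate distortion theory, *IEEE Trans. Inform. Theory* 43 (1997).
11. J. Lei, Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces, *Bernoulli* 26 (2020).
12. H. Luschgy and G. Pagès, Sharp asymptotics of the functional quantization problem for Gaussian processes, *Ann. Probab.* 32 (2004).
13. R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, *ESAIM Control Optim. Calc. Var.* 24 (2018).
14. S. Singh and B. Póczos, Minimax distribution estimation in Wasserstein distance, arXiv:1802.08855.
15. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
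16. J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, *Bernoulli* 25 (2019).
17. M. Xia and Q. Shen, Efficient reconstruction of multidimensional random field models with heterogeneous data using stochastic neural networks, arXiv:2511.13977.
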